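# Iteration Schemes with Perturbed Mapping for Partially Commuting Nonexpansive Mappings: A Dichotomy at Chordal Graphs

Claude

*Autonomous unpublished manuscript*

We study the iteration scheme with perturbed mapping of Liou, Yao, and Chen, with its W-mapping replaced by a fixed formula built from nonexpansive mappings of a Hilbert space by compositions and convex combinations. The mappings have a common fixed point, may occur repeatedly, and commute along the edges of a given finite graph. We prove that convergence to the intended common fixed point, for all such families, is a decidable property of the formula if and only if the graph is chordal. For a nonchordal graph, the number of steps needed by convergent schemes has no computable bound in terms of the size of the formula. If the graph has an induced four-cycle, both negative results hold already for W-mappings with weights $1/2$ and $1$. We also determine the graphs for which convergence in all finite dimensions implies convergence in all Hilbert spaces.

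## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space and $F:H\to H$ is $k$-Lipschitzian and $\eta$-strongly monotone. The parameters satisfy $0<\mu<2\eta/k^2$, $0<\beta<1$, $0\le\lambda_n<1$, $\lambda_n\to0$, and $\sum_n\lambda_n=\infty$. For a nonexpansive $\Phi:H\to H$ and $x_0\in H$, consider

$$x_{n+1}=\beta x_n+(1-\beta)\big[\Phi x_n-\lambda_n\mu F(\Phi x_n)\big],\quad n\ge0. \tag{1.1}$$

Let $T_1,\dots,T_N$ be nonexpansive mappings whose set $C$ of common fixed points is nonempty. The aim is to find the point $x^*\in C$ with

$$VI(F,C):\quad \langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C. \tag{1.2}$$

Liou, Yao, and Chen [1] take for $\Phi$ the W-mapping

$$U_0=I,\qquad U_i=\alpha_iT_iU_{i-1}+(1-\alpha_i)I,\qquad W=U_N, \tag{1.3}$$

with weights $\alpha_i\in(0,1]$, which they allow to vary slowly with $n$. For constant weights their argument has two ingredients.

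**Theorem 1.1** (see [1, Theorem 2.1], with $N=1$ and weight $1$). *If $\operatorname{Fix}(\Phi)\ne\emptyset$, then (1.1) converges strongly to the solution of $VI(F,\operatorname{Fix}(\Phi))$.*

**Proposition 1.2** (see [2]). *If every $\alpha_i$ lies in $(0,1)$, then $\operatorname{Fix}(W)=C$.*

The theorem of [1] admits the weight $1$, which Proposition 1.2 does not cover. Its conclusion then depends on the relations among the mappings. Take $(T_1,T_2,T_3)=(T,S,S)$ with weights $(1,\frac12,\frac12)$, so that $\operatorname{Fix}(W)=\operatorname{Fix}(ST)\cap\operatorname{Fix}(S)$. If $ST=TS$, this set is $C$ and the conclusion holds. For $Tx=-x$ and $Sx=|x|$ on $\mathbb R$, the set is $[0,\infty)$, while $C=\{0\}$, and the conclusion fails.

To describe such relations, let $\Gamma$ be a finite simple graph with vertex set $V\neq\emptyset$. A *$\Gamma$-family* consists of nonexpansive mappings $T_v:H\to H$, $v\in V$, with a common fixed point, such that $T_uT_v=T_vT_u$ whenever $u$ and $v$ are adjacent.

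*Formulas* are obtained from $I$ by the operations

$$\Psi\mapsto T_v\Psi,\qquad(\Psi,\Psi')\mapsto\alpha\Psi+(1-\alpha)\Psi',\quad0<\alpha<1. \tag{1.4}$$

The *size* of a formula is the number of operations in it. Formulas are closed under composition. They include every W-mapping whose factors are chosen, with repetition, from the $T_v$.

A formula $\Phi$ is *valid in $H$* if (1.1) converges strongly to the solution of (1.2) for every $\Gamma$-family on $H$ and all $F$, $x_0$, and parameters as above. It is *valid* if it is valid in every Hilbert space. A best possible version of the theorem of [1] would describe the valid formulas.

**Questions 1.3.**

(i) Can the valid formulas be described by a condition that one can check?

(ii) Can the speed of a valid scheme be bounded in terms of its size?

(iii) Is it enough to test validity in finite dimensions?

We answer each question for every $\Gamma$. Recall that $\Gamma$ is *chordal* if it has no induced cycle of length at least four. Chordality is the dividing line for (i), and for the error bounds behind (ii). Question (iii) has a different dividing line.

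For weights below $1$, Khan and Kohlenbach [3] obtained explicit residual bounds for schemes of the type (1.3). Recently, Sulaver [4] proved a weighted descent inequality for W-mappings and gave scalar counterexamples with weights tending to $0$ or $1$. Neumann [5] proved noncomputability results for rates of convergence to a fixed point. Our lower bound concerns the residuals $\|x_n-T_vx_n\|$ instead.

The closest algebraic results concern groups defined by commutation graphs. Subgroup membership is decidable for chordal graphs [6]. For products of free groups, membership and generation are undecidable [7, 8]. Longer cycles are not covered by these results; see also [9]. Our problem leads to monoids, and to reversible reachability questions of the kind studied in [10, 11], where commutative congruences are also used.

Our treatment of the four-cycle adapts Mihailova's idea [7]. For longer cycles we use Conway's arithmetical coding of machines [12]. Counter machines were used for nonreversible problems on these monoids in [13]. We know of no earlier proof of the dichotomy at chordal graphs, even for the underlying rewriting problem.

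We now fix notation. Let $M$ be the monoid of words over $V$ in which adjacent vertices commute, and let $1$ be the empty word. For $w=v_1\cdots v_j$ put $T_w=T_{v_1}\cdots T_{v_j}$. A *$\Gamma$-set* is a set with a left action of $M$. A *congruence* on it is an equivalence relation preserved by the action. For a clique $K$, possibly empty, $M_K$ is the free commutative monoid on $K$.

Two words are *independent* if every letter of one is adjacent to every letter of the other. Two words $u,u'$ *clash* if, after deleting all letters except some two nonadjacent ones, neither word is a suffix of the other. In that case $Mu\cap Mu'=\emptyset$.

The next four lemmas collect known results.

**Lemma 1.4** (see [14]). *The monoid $M$ is cancellative. If $u,u'$ are independent and $wu=w'u'$, then $w=w''u'$ and $w'=w''u$ for some $w''$.*

**Lemma 1.5** (see [15]). *The vertex set of a noncomplete chordal graph is a union of proper subsets $V_1,V_2$ such that $K=V_1\cap V_2$ is a clique and no edge joins $V_1\setminus K$ to $V_2\setminus K$.*

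**Lemma 1.6** (see [16, 17]). *Let $Q$ be a finite set and let $K'\subset K$ be cliques.*

(a) *Every congruence on the $M_K$-set $M_K\times Q$ is finitely generated.*

(b) *Given finite generating sets, one can decide whether two elements are congruent, and whether a congruence on $M_{K'}\times Q$ is the restriction of one on $M_K\times Q$.*

(c) *An $M_K$-set generated by a finite subset $Q$ has a finite quotient in which the points of $Q$ remain distinct.*

For (a) and (b), associate with a congruence the kernel of the linear map from $\mathbb Q[K]^Q$ onto the vector space whose basis is the set of classes. This submodule is generated by the differences of the generating pairs. Hilbert's basis theorem and elimination by Gröbner bases [16] now apply. Part (c) is the residual finiteness of finitely generated commutative semigroups [17], applied to $M_K\sqcup X\sqcup\{0\}$, where $X$ is the given set and $XX=\{0\}$.

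**Lemma 1.7** (see [18, 19]). *The word problem for finitely presented semigroups is undecidable. So is the halting problem for two-counter machines started with empty counters.*

We next attach equations to a formula. Define a word $\ell(\Psi)$ by

$$\ell(I)=1,\qquad\ell(T_v\Psi)=v\,\ell(\Psi),\qquad\ell\big(\alpha\Psi+(1-\alpha)\Psi'\big)=\ell(\Psi').$$

The list $E(\Phi)$ contains the equation $\ell(\Psi)=\ell(\Psi')$ for each convex combination in $\Phi$, and the equation $\ell(\Phi)=1$. Write $\sim$ for the equivalence on $M$ generated by the steps $wu\leftrightarrow wu'$, where $w\in M$ and $u=u'$ is in the list. It is preserved by left multiplication.

For a W-mapping, every weight below $1$ ends a block of factors, and the equations say that each block equals $1$. Thus any finite list of equations $w_j=1$ is, apart from the trivial equation $1=1$, the list of a W-mapping with weights $\frac12$ and $1$.

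The first part of the following proof is the usual strict convexity argument [2, 20].

**Lemma 1.8.** *For a $\Gamma$-family, $\Phi x=x$ if and only if $T_ux=T_{u'}x$ for all equations $u=u'$ of $E(\Phi)$. Moreover, $\Phi$ is valid if and only if $v\sim1$ for all $v\in V$.*

*Proof.* Translate so that $0\in C$, and put $\Delta(\Psi)=\|x\|^2-\|\Psi x\|^2\ge0$. Then $\Delta(T_v\Psi)\ge\Delta(\Psi)$ and

$$\Delta\big(\alpha\Psi+(1-\alpha)\Psi'\big)=\alpha\Delta(\Psi)+(1-\alpha)\Delta(\Psi')+\alpha(1-\alpha)\|\Psi x-\Psi'x\|^2. \tag{1.5}$$

If $\Phi x=x$, then $\Delta$ vanishes on all subformulas, so the two operands of every convex combination agree at $x$. Hence $\Psi x=T_{\ell(\Psi)}x$ for every subformula, and the equations hold. Conversely, if $\Phi$ has size $m$, induction on subformulas gives

$$\|x-\Phi x\|\le(m+1)\max_{(u=u')\in E(\Phi)}\|T_ux-T_{u'}x\|. \tag{1.6}$$

If $\operatorname{Fix}(\Phi)=C$, then Theorem 1.1 gives the required convergence. If $x_0\in\operatorname{Fix}(\Phi)\setminus C$, then (1.1) with $Fx=x-x_0$ stays at $x_0$. So validity in $H$ means that $\operatorname{Fix}(\Phi)=C$ for every $\Gamma$-family on $H$. By the first part, this holds if $v\sim1$ for all $v$.

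For the converse, let $X$ be any $\Gamma$-set. On $\ell^2(X)$ define

$$(T_vx)(\zeta)=\sup\{|x(\xi)|:v\xi=\zeta\},\qquad\sup\emptyset=0. \tag{1.7}$$

We have $T_v0=0$ and

$$|(T_vx)(\zeta)-(T_vx')(\zeta)|^2\le\sum_{v\xi=\zeta}|x(\xi)-x'(\xi)|^2,$$

so $T_v$ is nonexpansive. Also, $(T_uT_vx)(\zeta)=\sup\{|x(\xi)|:uv\xi=\zeta\}$. Thus (1.7) is a $\Gamma$-family, and it acts on the unit vectors by $T_ve_\xi=e_{v\xi}$.

Take $X=M/{\sim}$. The unit vector at the class of $1$ is fixed by $\Phi$, and it is not fixed by $T_v$ when $v\not\sim1$. □

In particular, validity does not depend on the values of $\alpha$ in (1.4). In Theorems 2.1 and 2.2 we therefore take $\alpha=\frac12$.

Our last tool constructs $\Gamma$-sets. A *diagram* is a set with arrows $\xi\xrightarrow{u}\xi'$ labelled by nonempty words. The label of a path is the product of its labels, with the first arrow on the right. An equation $u=u'$ *holds at $o$* if two paths from $o$ with labels $u,u'$ have the same end.

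A diagram is *coherent* if any two distinct arrows $\xi\xrightarrow{u}\xi_1$ and $\xi\xrightarrow{u'}\xi_2$ satisfy one of the following:

(1) $u$ and $u'$ clash;

(2) $u$ and $u'$ are independent, and some path from $\xi_1$ labelled $u'$ has the same end as some path from $\xi_2$ labelled $u$.

**Lemma 1.9.** *A coherent diagram $X$ is contained in a $\Gamma$-set in which $u\xi=\xi'$ for every arrow $\xi\xrightarrow{u}\xi'$. If $E(\Phi)$ holds at $o\in X$ and some path leads from $o$ to another point, then $\Phi$ is not valid.*

*Proof.* On $M\times X$, allow the reduction $(wu,\xi)\to(w,\xi')$ for every arrow $\xi\xrightarrow{u}\xi'$. Reductions shorten the word. By Lemma 1.4 and coherence, any two one-step reductions of a pair can be continued to a common pair. Induction on length shows that every pair reduces to a unique irreducible pair (Newman's lemma).

The reductions generate a congruence, and the quotient is the required $\Gamma$-set. The pairs $(1,\xi)$ are irreducible, so they remain distinct. Finally, if $\Phi$ were valid, Lemma 1.8 would give $wo=o$ for all $w$. □

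## 2. Main results

We begin with Question 1.3(i).

**Theorem 2.1.** *Fix $\Gamma$. There is an algorithm that decides whether a given formula is valid if and only if $\Gamma$ is chordal. If $\Gamma$ has an induced four-cycle, validity is undecidable even for W-mappings with constant weights in $\{\frac12,1\}$.*

*Proof.* **Step 1: chordal graphs.** By Lemma 1.8, validity can be confirmed by searching for derivations of $v\sim1$. We show that invalidity can also be confirmed by a search. Running both searches then decides the problem.

Let $Q\subset M$ consist of $1$, the letters, and all suffixes of the words in $E(\Phi)$. A *certificate* assigns to every clique $K$ a finitely generated congruence $\approx_K$ on $M_K\times Q$ such that:

(a) $(v,q)\approx_K(1,vq)$ whenever $v\in K$ and $q,vq\in Q$;

(b) $(1,u)\approx_K(1,u')$ for every equation $u=u'$ of $E(\Phi)$;

(c) $\approx_{K'}$ is the restriction of $\approx_K$ whenever $K'\subset K$;

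(d) $(1,v)\not\approx_\emptyset(1,1)$ for some $v\in V$.

Lemma 1.6(b) allows us to check a certificate. If $\Phi$ is invalid, a certificate exists by Lemma 1.6(a): declare $(w,q)\approx_K(w',q')$ when $wq\sim w'q'$.

Conversely, suppose a certificate is given. We claim that for every $V'\subset V$ there is a $\Gamma[V']$-set with points $\bar q$, $q\in Q$, such that

$$w\bar q=w'\bar q'\iff(w,q)\approx_K(w',q') \tag{2.1}$$

for all cliques $K\subset V'$ and $w,w'\in M_K$. Here $\Gamma[V']$ is the induced subgraph.

If $V'$ is a clique, take the quotient by $\approx_{V'}$ and use (c). Otherwise write $V'=V_1\cup V_2$ as in Lemma 1.5, with $K=V_1\cap V_2$. Induction provides sets $X_1,X_2$ for $V_1,V_2$. By (2.1), their subsets $\{w\bar q:w\in M_K,\ q\in Q\}$ are isomorphic $M_K$-sets. Glue $X_1$ and $X_2$ along these subsets, and draw $\xi\xrightarrow{v}v\xi$ for $\xi\in X_i$ and $v\in V_i$.

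Two arrows from one point either belong to the same $X_i$ or have labels in $V_1\setminus K$ and $V_2\setminus K$. In the first case they satisfy (1) or (2), and in the second they clash. Lemma 1.9 now proves the claim, since every clique of $V'$ lies in $V_1$ or $V_2$.

For $V'=V$, condition (a) gives $q\bar1=\bar q$ for all $q\in Q$. By (b) and (d), the point $\bar1$ satisfies $E(\Phi)$ and is moved by a letter. Hence $\Phi$ is invalid.

**Step 2: the form of the reductions.** Suppose $\Gamma$ is not chordal. From an instance of an undecidable problem we will compute a list of equations $E_0$ and words $u_0,u_1$ with the following properties.

(A) For a positive instance, $E_0$ implies $u_0\sim u_1$.

(B) For a negative instance, $E_0$ holds at a point $o$ of a coherent diagram. Paths labelled $u_0,u_1$ lead from $o$ to distinct points $o_0,o_1$ that have no outgoing arrows.

Choose distinct words $c_v$, $v\in V$, of equal positive length in two nonadjacent letters. Add to $E_0$ the equations

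$$c_vu_0=1,\qquad vc_vu_1=1\qquad(v\in V). \tag{2.2}$$

In case (A) we get $v\sim vc_vu_0\sim vc_vu_1\sim1$ for every $v$. In case (B), add arrows $o_0\xrightarrow{c_v}o$ and $o_1\xrightarrow{vc_v}o$. The labels at each of these two points clash pairwise. So the diagram stays coherent, and (2.2) holds at $o$.

**Step 3: a four-cycle.** Let $a,a'$ and $b,b'$ be the two nonadjacent pairs of an induced four-cycle. An instance consists of a semigroup

$$S=\langle\Sigma\mid g_j=h_j,\ 1\le j\le J\rangle$$

and nonempty words $w_0,w_1$. It is positive if $w_0=w_1$ in $S$. We include the trivial relations $\sigma=\sigma$, $\sigma\in\Sigma$, in the presentation.

Add symbols $\tau_0,\dots,\tau_J$. Code all symbols injectively by words $L(\sigma)$ of one fixed length in $a,a'$, and likewise by words $R(\sigma)$ in $b,b'$. Extend the codes by $L(ww')=L(w)L(w')$ and $R(ww')=R(w')R(w)$. Put $t_j=L(\tau_j)R(\tau_j)$ and $u_i=t_0L(w_i)$. The list $E_0$ is

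$$L(g_j)t_j=1,\qquad R(h_j)t_j=1\qquad(1\le j\le J). \tag{2.3}$$

The values of $L$ commute with those of $R$, so $L(g_j)\sim L(g_j)R(h_j)t_j\sim R(h_j)$. In particular $L(\sigma)\sim R(\sigma)$. Induction gives $L(w)\sim R(w)$ for all words over $\Sigma$, because $L(w\sigma)\sim R(\sigma)L(w)$. Hence $L(g_j)\sim L(h_j)$, and

$$L(g_jw)\sim R(w)L(g_j)\sim R(w)L(h_j)\sim L(h_jw).$$

Left multiplication now proves (A).

For (B), take $S$ with an identity $o$ adjoined, and new points $\omega_1,\dots,\omega_J,o_0,o_1$. For $\xi\in S\cup\{o\}$, $\sigma\in\Sigma$, $1\le j\le J$, and $i=0,1$, draw

$$\xi\xrightarrow{L(\sigma)}\sigma\xi,\qquad\xi\xrightarrow{R(\sigma)}\xi\sigma,\qquad w_i\xrightarrow{t_0}o_i,$$

$$o\xrightarrow{t_j}\omega_j,\qquad\omega_j\xrightarrow{L(g_j)}o,\qquad\omega_j\xrightarrow{R(h_j)}o.$$

Arrows labelled $L(\sigma)$ and $R(\sigma')$ at $\xi$ satisfy (2) by associativity. The two arrows at $\omega_j$ satisfy (2) because $g_j=h_j$ in $S$. All other pairs clash, so (B) holds.

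Every equation in (2.2) and (2.3) has right side $1$. These equations therefore come from a W-mapping with weights $\frac12$ and $1$. By Lemmas 1.8 and 1.9, it is valid exactly when $w_0=w_1$ in $S$.

**Step 4: longer cycles.** Write an induced cycle of length at least five, in cyclic order, as

$$y,\ s,\ a_1,\dots,a_d,\ t\qquad(d\ge2),$$

and put $z=a_d$. The word $ts$ will perform one step of a computation, and $y$ will count the steps.

An instance is a two-counter machine with states $0,\dots,J-1$. It is positive if the machine halts. Code the state $e$, the counters $c,c'$, and the time $j$ by the integer $J\,2^c3^{c'}5^j+e$.

A step sends $J\nu+e$ to $5\rho J\nu+e'$, where $\rho\in\{1,2,3,\frac12,\frac13\}$ and $e'$ depend only on $e$ and on $\nu$ modulo $6$. A division is performed only when it is exact. Let integers with the halting state be fixed. With $P=6J$, this defines a map on the nonnegative integers of the form

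$$f(Pl+i)=p_il+q_i\qquad(l\ge0,\ 0\le i<P), \tag{2.4}$$

with nonnegative integers $p_i,q_i$. Let $n_0$ be the initial code and put $n_{j+1}=f(n_j)$. If the machine halts, then $n_j=n_{j+1}$ for some $j$. Otherwise the $n_j$ are distinct, because of the factor $5^j$.

Put $w=z^{n_0}$. The list $E_0$ consists of the following equations, for $0\le i<P$ and $2\le j<d$:

$$\begin{aligned}
a_1z^i&=a_2^Pz^i,& a_jz^i&=a_{j+1}z^i,\\
a_1sz^i&=a_2^{p_i}sz^i,& a_jsz^i&=a_{j+1}sz^i,\\
tsz^i&=z^{q_i},\\
yw&=tsw,& ystw&=w.
\end{aligned} \tag{2.5}$$

Put $g=sa_1t$, $u_0=gtw$, and $u_1=gtyw$.

We first prove (A). If $u,u'$ commute and $uw'\sim u'w'$, then $u^lw'\sim(u')^lw'$ for all $l$, by induction. Applying this along the edges $a_ja_{j+1}$ gives

$$tsz^{Pl+i}\sim tsa_1^lz^i=ta_1^lsz^i\sim tz^{p_il}sz^i=z^{p_il}tsz^i\sim z^{p_il+q_i}.$$

Thus $tsz^n\sim z^{f(n)}$. Since $y$ commutes with $ts$, we obtain $y^jw\sim(ts)^jw\sim z^{n_j}$.

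If the machine halts, then $y^jw\sim y^{j+1}w$ for some $j$. Multiplying by $(st)^j$ gives $(yst)^jw\sim y(yst)^jw$. The last equation of (2.5) yields $w\sim yw$, and hence $u_0\sim u_1$.

We next prove (B). Suppose the $n_j$ are distinct. Take points $[n]$, $[n]_i$, and $[n]_*$, for $n\ge0$ and $0\le i<P$. Take also three points $o_0$, $o_1$, and $[n_{-1}]$, the last being a new symbol. Put $o=[0]$. The arrows are as follows.

- On the points $[n]$, the letter $a_1$ adds $P$ to $n$, and each of $a_2,\dots,a_d$ adds $1$.
- On the points $[n]_i$, the letter $a_1$ adds $p_i$, and each of $a_2,\dots,a_d$ adds $1$.
- On the points $[n]_*$, the letter $z$ adds $1$.
- For all $n$, we set $s[n]=[f(n)]_{n\bmod P}$, $t[n]_i=[n]$, and $t[n]=[n]_*$.
- For $j\ge-1$, we set $y[n_j]=[n_{j+1}]$.
- For $j\ge0$, we set $y(s[n_j])=s[n_{j+1}]$, $y[n_j]_*=[n_{j+1}]_*$, and $s[n_j]_*=[n_{j-1}]$.
- An arrow labelled $g$ leads from $[n_1]_*$ to $o_1$, and from every other $[n]_*$ to $o_0$.

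These rules are unambiguous because the $n_j$ are distinct.

To check coherence, note first that distinct nonadjacent letters clash. The pairs $(a_j,a_{j+1})$ and $(z,t)$ visibly satisfy (2). So does $(s,a_1)$, by (2.4). The pairs $(y,s)$ and $(y,t)$ satisfy (2) at $[n_j]$ by definition. At $s[n_j]$, both $yt$ and $ty$ lead to $[n_{j+2}]$. At $[n_j]_*$, both $ys$ and $sy$ lead to $[n_j]$.

Finally, $g$ clashes with $s$, $y$, and $z$, as is seen by keeping the letters $\{s,t\}$, $\{y,a_1\}$, and $\{z,s\}$, respectively. The equations (2.5) hold at $o$, and $u_i$ leads to $o_i$. This proves (B).

It remains to produce a formula. In the diagram, each equation $u=u'$ of (2.5) ends at a point $[n]$ or $[n]_i$ that can be computed from $f$ and $n_0$. From there, $t$ or $t^2$ leads to $[n]_*$, then $g$ leads to $o_0$ or $o_1$, and an arrow of Step 2 leads to $o$. Let $r$ be the label of this return path. It can be computed without knowing whether the machine halts. For the equations (2.2), put $r=1$.

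Enumerate all these triples as $(r_j,v_j,v_j')$, where $v_j=v_j'$ is the equation, and define

$$\Phi_0=I,\qquad\Phi_j=\tfrac12T_{r_j}\big(\tfrac12T_{v_j}+\tfrac12T_{v_j'}\big)+\tfrac12\Phi_{j-1}. \tag{2.6}$$

The nontrivial equations of the last formula are $v_j=v_j'$ and $r_jv_j'=1$. If the machine halts, this formula is valid by Step 2. If not, all its equations hold at $o$, and it is invalid by Lemma 1.9. Lemma 1.7 completes the proof. □

We turn to Question 1.3(ii).

**Theorem 2.2.** (i) *If $\Gamma$ is chordal, there is a computable function $\gamma$ such that every valid formula $\Phi$ of size $m$ satisfies*

$$\max_{v\in V}\|x-T_vx\|^2\le\gamma(m)\,d(x,C)\,\|x-\Phi x\| \tag{2.7}$$

*for all $\Gamma$-families and all $x$.*

(ii) *If $\Gamma$ is not chordal, no such function exists. More precisely, let $h$ be any computable function with positive integer values. There are a valid formula of some size $m$, a $\Gamma$-family on a Euclidean space with $0\in C$, and a unit vector $x_0$ such that (1.1), with $Fx=x-x_0$ and any admissible parameters, satisfies*

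$$\max_{v\in V}\|x_n-T_vx_n\|>1\qquad(0\le n\le h(m)). \tag{2.8}$$

*If $\Gamma$ has an induced four-cycle, the formula can be a W-mapping with weights $\frac12$ and $1$.*

*Proof.* (i) Translate the point of $C$ nearest to $x$ to the origin, and put $\varepsilon=\|x-\Phi x\|$. Then $\varepsilon\le2\|x\|$ and $\Delta(\Phi)\le2\|x\|\varepsilon$. By (1.5), the operands of each average in $\Phi$ differ at $x$ by at most

$$\delta=(2^{m+3}\|x\|\varepsilon)^{1/2}\ge\varepsilon.$$

Hence $\|\Psi x-T_{\ell(\Psi)}x\|\le m\delta$ for every subformula, and each equation of $E(\Phi)$ holds at $x$ with error at most $(2m+1)\delta$. Since every $T_w$ is nonexpansive, a derivation of $v\sim1$ in $L$ steps gives $\|x-T_vx\|\le L(2m+1)\delta$.

By Theorem 2.1, we can list the finitely many valid formulas of size $m$ and then find such derivations for all of them. This computes $\gamma(m)$.

(ii) For a formula of size $m\ge1$, let $X_j$ be the set of words of length at most $j$, modulo the steps $wu\leftrightarrow wu'$ in which both words have length at most $j$. Write $\langle w\rangle_j$ for the class of $w$, and put

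$$D=50\,m(m+1)^2h(m)^2.$$

The condition that $\langle v\rangle_D=\langle1\rangle_D$ for all $v$ is decidable and implies validity. By Theorem 2.1 it cannot be equivalent to validity. So there are a valid $\Phi$ and a letter $v$ with $\langle v\rangle_D\ne\langle1\rangle_D$. In the four-cycle case, the same argument applies within the class of W-mappings.

Let $X=X_0\sqcup\dots\sqcup X_{D+m}\sqcup\{\infty\}$. A letter $a$ sends $\langle w\rangle_j$ to $\langle aw\rangle_{j+1}$ for $j<D+m$, and sends all other points to $\infty$. This is a finite $\Gamma$-set. Use the family (1.7) and the unit vector

$$x_0=D^{-1/2}\sum_{j=0}^{D-1}e_{\langle1\rangle_j}.$$

The vectors $x_0$ and $T_vx_0$ are unit vectors with disjoint supports, so $\|x_0-T_vx_0\|=\sqrt2$.

For an equation $u=u'$ of $E(\Phi)$, both words have length at most $m$, and $\langle u\rangle_j=\langle u'\rangle_j$ whenever both classes are defined. Thus $T_ux_0$ and $T_{u'}x_0$ differ in at most $2m$ coordinates. By (1.6),

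$$\|x_0-\Phi x_0\|\le(m+1)\sqrt{2m/D}=\frac1{5h(m)}. \tag{2.9}$$

Taking $h\ge\gamma$ contradicts (2.7).

Finally, for $Fx=x-x_0$ we have $\mu<2$ and

$$x_{n+1}-x_0=\beta(x_n-x_0)+(1-\beta)(1-\lambda_n\mu)(\Phi x_n-x_0).$$

Hence $\|x_n-x_0\|\le n\|x_0-\Phi x_0\|\le\frac15$ for $n\le h(m)$. It follows that $\|x_n-T_vx_n\|\ge\sqrt2-\frac25>1$. □

Our last theorem answers Question 1.3(iii).

**Theorem 2.3.** *The following are equivalent.*

(i) *Every formula that is valid in all finite-dimensional Hilbert spaces is valid.*

(ii) *Every vertex of $\Gamma$ that has two nonadjacent neighbours is adjacent to all other vertices.*

*If (ii) fails, there is a W-mapping with weights $\frac12$ and $1$ that is valid in every finite dimension and invalid in $\ell^2$. When $|V|=4$, nine factors suffice.*

*Proof.* Suppose (ii) fails. Choose a vertex $z$, nonadjacent neighbours $a,b$ of $z$, and a vertex $c\ne z$ not adjacent to $z$. Let $v_1,v_2,\dots$ be the remaining vertices, if any. Take the W-mapping with equations

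$$za=1,\qquad zb=1,\qquad ca=1,\qquad acb=1,\qquad v_jab^jcb=1. \tag{2.10}$$

Consider a diagram with two points $o,o'$. At $o$ put loops $za,zb,ca$ and an arrow $cb$ to $o'$. From $o'$ to $o$ put arrows $a$ and $v_jab^j$. The labels at each point clash pairwise, as is seen by keeping $\{a,b\}$ or $\{z,c\}$. By Lemma 1.9, $W$ is invalid, and the proof of Lemma 1.8 gives a counterexample in a separable space.

Now let $H$ be finite-dimensional and let $Wx=x$. The sequences $y_n=T_a^nx$ and $y_n'=T_b^nx$ are bounded. By commutation and (2.10), $T_zy_{n+1}=y_n$ and $T_zy'_{n+1}=y'_n$. For $n<n'$, the mapping $T_z^{n'-1}$ sends $y_n$ and $y_n'$ to the same point, and sends $y_{n'},y'_{n'}$ to $T_ax,T_bx$. Therefore

$$\|T_ax-T_bx\|\le\|y_n-y_{n'}\|+\|y'_n-y'_{n'}\|.$$

By compactness, the right side can be made arbitrarily small. So $T_ax=T_bx$.

The third and fourth equations of (2.10) now give $T_cT_bx=x$ and $T_ax=x$. It follows in turn that $T_b$, $T_z$, $T_c$, and all $T_{v_j}$ fix $x$. Thus $W$ is valid in $H$, and the separable counterexample must be infinite-dimensional.

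Conversely, suppose (ii) holds and $\Phi$ is invalid. By (1.7), it suffices to find a finite $\Gamma$-set with a point that satisfies $E(\Phi)$ and is moved by a letter. Let $Z$ be the set of vertices adjacent to all others. By (ii), the components $K_1,K_2,\dots$ of $\Gamma-Z$ are cliques.

By Zorn's lemma, $M/{\sim}$ has a congruence that is maximal among those not identifying $1$ with every letter. Let $X$ be the quotient and $o$ the class of $1$. Then $X$ has at least two points, and its only congruences are equality and the full relation.

We claim that the monoid $A$ of self-maps of $X$ generated by $Z$ is finite. For $z\in Z$, the relation $z\xi=z\xi'$ is a congruence, so $z$ is constant or injective. Collapsing $zX$ to a point also gives a congruence, so an injective $z$ is bijective.

The bijective letters of $Z$ generate an abelian group $G$. The orbits of any subgroup form a congruence, so every nontrivial subgroup is transitive. A transitive abelian permutation group has trivial stabilizers. Hence $G$ has no proper nontrivial subgroup, and it is finite. A product of letters of $Z$ that contains a constant letter equals that letter as a map. This proves the claim.

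Choose a finite $A$-invariant set $Q\subset X$ containing $o$, all points $vo$ with $v\in V$, and all points $wo$ with $w$ a suffix of a word in $E(\Phi)$. By Lemma 1.6(c), each set $M_{Z\cup K_i}Q$ has a finite quotient $Y_i$ in which $Q$ is embedded. Let $Y$ be the union of $Q$ and the $Y_i$, glued along $Q$. Extend the action of $K_i$ to $Y$ by the identity outside $Y_i$.

On the finite set of maps $\phi:A\to Y$, define

$$(v\phi)(a)=v(\phi(a))\quad(v\notin Z),\qquad(z\phi)(a)=\phi(az)\quad(z\in Z).$$

Adjacent letters commute, so this is a $\Gamma$-set. For $q\in Q$ put $\hat q(a)=aq$. The maps $\hat q$ are distinct, and $v\hat q=\widehat{vq}$ whenever $q,vq\in Q$. Hence $\hat o$ satisfies $E(\Phi)$ and is moved by a letter, as required. □

**Remark 2.4.** For a nonchordal graph without an induced four-cycle, Theorems 2.1 and 2.2(ii) use the formulas (2.6), which are not W-mappings. We do not know whether validity is decidable for W-mappings alone on such graphs.
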